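# Worst-Case Optimality of Separable Control Contraction Metrics, up to a Size-Independent Factor, for Lipschitz-Coupled Linear Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what is lost by requiring a control contraction metric to be separable. We consider controllable linear nodes joined by memoryless nonlinear couplings with prescribed Lipschitz bounds. Suppose that for every such coupling, some causal controller tracks all trajectories exponentially. The controller may be centralized, nonlinear and dynamic, and may know the coupling exactly. We prove that one constant separable metric, with a fully decentralized linear feedback, then achieves half the rate for all couplings that are weaker by a constant factor. The factor depends only on the dimensions of a node and the damping of its zeros. It is independent of the number of nodes, the graph and the edge weights. The same design has a disturbance gain bounded in terms of the centralized overshoot. For nodes with at most one unactuated state, or with sufficiently many identical axes, there is no loss of coupling strength and an arbitrarily small loss of rate. An example shows that the dependence on damping cannot be removed.

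## I. Introduction

Convex methods for the control of large networks obtain their tractability by restricting the stability certificate. When such a method fails, the designer needs to know whether a richer certificate, more communication or a better model would have helped.

Control contraction metrics (CCMs) [2], which build on contraction analysis [3], give convex conditions for tracking every trajectory of a nonlinear system. Stein Shiromoto, Revay and Manchester [1] showed that a *separable* CCM, a sum of metrics on the nodes, gives a distributed controller. They left open how restrictive separability is.

Partial answers are known for positive and monotone systems [4]–[6]. For linear-quadratic problems, distributed controllers approach centralized performance as the communication radius grows [7], [8].

Robust control supplies converses of another kind. Scaled small-gain conditions are necessary when the couplings range over unknown operators *with memory* [9]–[11]. For memoryless uncertainty, the classical comparisons are with quadratic Lyapunov functions. They cover a single uncertainty block [12], interval uncertainty up to a constant [13], and single-input patterns with arbitrarily large uncertainty [14]. None of these bounds what a nonlinear controller can do with a known memoryless coupling. Indeed, Blanchini and Megretski [15] showed that nonlinear feedback can be far more robust than linear feedback. Even without control, the conservatism of the small-gain test for memoryless gains was posed as a problem in [16].

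This paper compares separable metrics with all causal controllers, for controllable linear nodes and Lipschitz couplings. Its contributions are as follows.

1. For nodes with at most one unactuated state, or with sufficiently many identical axes, the separable design is necessary and sufficient for worst-case exponential tracking (Theorem 1).
2. For arbitrary nodes, and any fixed fraction of the centralized rate, it loses at most a constant factor in coupling strength. The factor depends only on that fraction, the node dimensions and the damping of the node zeros (Theorem 2).
3. In both cases, a centralized overshoot bound that is independent of network size yields a decentralized disturbance gain that is also independent of size.

No monotonicity or degree bound is assumed. The converses hold for each individual network whose coupling is *exhaustive*, meaning that it is bounded and its Jacobian explores the permitted range. They therefore hold in the worst case over the Lipschitz class. They make no claim about a particular non-exhaustive coupling, such as one with known signs.

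## II. Preliminaries and Problem Formulation

### A. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\operatorname{He}X=X+X^T$. "Block diagonal" refers to the partition into nodes.

We use the half-plane form of von Neumann's inequality [17]: if $T$ is a real matrix with $\operatorname{He}T\succeq0$, and $F$ is a complex rational function bounded on $\operatorname{Re}s\ge0$, then
$$\|F(T)\|\le\sup_{\operatorname{Re}s\ge0}|F(s)|.\tag{1}$$

### B. Networked System Definition

The network has $N$ nodes and dynamics
$$\dot x=Ax+Bu+E\varphi(Cx),\tag{2}$$
where $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$. Throughout, each $(A_i,B_i)$ is controllable and $B_i\in\mathbb R^{n_i\times m_i}$ has full column rank.

The matrix $E$ consists of column blocks $E_a$, called *input ports*. The matrix $C$ consists of nonzero row blocks $C_b$, called *output ports*. Each port is supported on the coordinates of one node. A node has *size at most $\nu$* if $n_i$, the total dimension of its input ports, and the total dimension of its output ports are each at most $\nu$.

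The graph is described by arbitrary weights $\ell_{ab}\ge0$. Ports $a$ and $b$ may belong to the same node, so nonlinearities within a node are allowed. Put
$$\mathcal D_\gamma=\{\Delta=(\Delta_{ab}):\ \|\Delta_{ab}\|\le\gamma\ell_{ab}\}.$$

**Definition 1.** A smooth coupling $\varphi$ has *strength* $\gamma$ if $D\varphi(z)\in\mathcal D_\gamma$ for all $z$. It is *$\gamma$-exhaustive* if, in addition, it is bounded and the matrices $D\varphi(Cx)$ are dense in $\mathcal D_\gamma$.

Exhaustive couplings always exist. Choose $\bar x$ with $|C_b\bar x|\ge3$ for every $b$, and a dense sequence $\Delta^j$ in $\mathcal D_\gamma$. Let $\varrho$ be a smooth radial map that is supported in the unit ball, equals the identity near zero, and satisfies $\|D\varrho\|\le1$. Then
$$\varphi_a(z)=\sum_b\sum_{j\ge1}\Delta^j_{ab}\,\varrho(z_b-jC_b\bar x)$$
is $\gamma$-exhaustive. For scalar ports, Kronecker's theorem shows that $\varphi_a(z)=\gamma\sum_b\ell_{ab}\sin(\omega_{ab}z_b)/\omega_{ab}$ is also exhaustive for almost all frequencies $\omega_{ab}$.

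### C. Causal Exponential Tracking

A *target* is a solution $(x^\star,u^\star)$ of (2) on $[0,\infty)$ with locally bounded input. For any other solution $(x,u)$, the error $e=x-x^\star$ satisfies
$$\dot e=(A+E\Delta(t)C)e+B(u-u^\star),\tag{3}$$
where $\Delta(t)=\int_0^1D\varphi(Cx^\star+\theta Ce)\,d\theta$. If $\varphi$ has strength $\gamma$, then $\Delta(t)\in\mathcal D_\gamma$.

**Definition 2.** A *causal controller* assigns a solution $(x,u)$ of (2) to each initial state and target, in such a way that $x$ on $[0,t]$ depends only on $x(0)$ and the target on $[0,t)$. For $\lambda>0$, the network is *$(\kappa,\lambda)$-trackable* if some causal controller always achieves
$$|e(t)|\le\kappa\exp(-\lambda t)\,|e(0)|.$$

This is the universal exponential stabilizability of [1], [2], with memory allowed. The controller may use the whole state and the exact function $\varphi$, and its gain is unrestricted.

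### D. Separable Control Contraction Metrics

For $\gamma,\mu,\delta\ge0$, let $\mathsf L(\gamma,\mu,\delta)$ be the problem of finding block-diagonal matrices $W\succ0$ and $Y$, and scalars $\tau_{ab}>0$, such that
$$\operatorname{He}(AW+BY)+2\mu W+\delta(I+W^2)+\gamma\sum_{a,b}\ell_{ab}\big(\tau_{ab}E_aE_a^T+\tau_{ab}^{-1}WC_b^TC_bW\big)\prec0.\tag{4}$$
The left side is block diagonal. Schur complements turn (4) into one linear matrix inequality per node, with neighbors sharing only the scalars $\tau_{ab}$. The following sufficiency statement is standard [18], [19].

**Proposition 1.** *Suppose (4) holds. For every coupling of strength $\gamma$, the matrix $M=W^{-1}$ is a separable CCM with rate at least $\mu$, with the fully decentralized feedback*
$$u_i=u_i^\star+Y_iW_i^{-1}(x_i-x_i^\star).\tag{5}$$
*If $\delta>0$, the $L^2$ gain from a disturbance $w$ added to $\dot x$ to the error $e$ is at most $1/\delta$.*

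*Proof.* By Young's inequality, the last term of (4) dominates $\operatorname{He}(E\Delta CW)$ for all $\Delta\in\mathcal D_\gamma$. This gives the pointwise inequality of [1, Theorem 1]. Multiplying by $M$ on both sides and using (3) gives
$$\tfrac{d}{dt}e^TMe\le-2\mu e^TMe-\delta|e|^2-\delta|Me|^2+2e^TMw.$$
For $\delta>0$, the last two terms sum to at most $|w|^2/\delta$. ∎

### E. Problem Statement

**Problem 1.** Suppose a network with a $\gamma$-exhaustive coupling is $(\kappa,\lambda)$-trackable. For which strength, rate and disturbance gain must (4) be feasible?

## III. Obstructions to Centralized Control

We first describe infeasibility of (4) by a duality argument of the usual kind [20]. Write $\hat E=[E\ \ I]$ and $\hat C=[C^T\ \ I]^T$. A vector $r$ or matrix $R$ whose rows correspond to those of $\hat C$ has blocks $r_b$ or $R_b$ for the output ports, and a block $r_0$ or $R_0$ for the identity.

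**Lemma 1.** *Problem $\mathsf L(\gamma,\mu,\delta)$ is infeasible if and only if there are block-diagonal $P,R,H$, with $P\neq0$ of full column rank, such that*
$$B^TP=0,\qquad(A+\mu I)^TP+\hat C^TR=PH,\qquad\operatorname{He}H\succeq0,\tag{6}$$
$$\|R_b\|_F\le\gamma\sum_a\ell_{ab}\|E_a^TP\|_F,\qquad\|R_0\|_F\le\delta\|P\|_F.\tag{7}$$
*Some blocks $P_i$ may have no columns.*

*Proof.* Replace $I+W^2$ in (4) by $\tau_0I+W^2/\tau_0$ with $\tau_0>0$. The resulting expression $\Phi$ is matrix-convex and positively homogeneous in all its variables, so feasibility is unchanged.

Suppose the problem is infeasible. The set of block-diagonal symmetric matrices that strictly dominate some value of $\Phi$ is convex, open and does not contain zero. Separation gives a nonzero block-diagonal $Z\succeq0$ with $\operatorname{tr}(Z\Phi)\ge0$ for all values of the variables. Factor $Z=PP^T$ blockwise, with $P$ of full column rank. Since $Y$ is free, $B^TP=0$.

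Denote the right sides of (7) by $\beta_b$ and $\beta_0$. Taking the infimum over the multipliers gives
$$\operatorname{tr}\big(P^T(A+\mu I)WP\big)+\sum_b\beta_b\|C_bWP\|_F+\beta_0\|WP\|_F\ge0\tag{8}$$
for all block-diagonal $W\succeq0$. The left side is the maximum of $\operatorname{tr}(G^TWP)$ over block-diagonal $R$ satisfying (7), where $G=(A+\mu I)^TP+\hat C^TR$. By the minimax theorem on $\{\operatorname{tr}W=1\}$, one $R$ works for all $W$. Hence $\operatorname{He}(GP^T)\succeq0$.

If $P^Tv=0$, this semidefinite form vanishes at $v$. Thus $PG^Tv=0$, and so $G^Tv=0$. It follows that $G=PH$ for a block-diagonal $H$, and $\operatorname{He}H\succeq0$.

Conversely, (6) and (7) imply $\operatorname{tr}(PP^T\Phi)\ge2\operatorname{tr}(H^TP^TWP)\ge0$, which excludes $\Phi\prec0$. ∎

Inequality (7) compares quantities summed over the columns of $P$. A memoryless coupling cannot store what it receives, so defeating a controller requires the corresponding inequality at every instant. This motivates the next definition.

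**Definition 3.** An *obstruction of rate $\sigma$* is a nonempty compact set $\Gamma$ of pairs $(p,r)$ with the following properties, where $p^+=(A+\sigma I)^Tp+\hat C^Tr$.

1. Every pair satisfies $B^Tp=B^Tp^+=0$.
2. For every $x$, some maximizer of $x^Tp$ over $\Gamma$ satisfies $x^Tp^+\ge0$.

It is *$(\gamma,\delta)$-balanced* if some pair has $p\ne0$ and every pair satisfies
$$|r_b|\le\gamma\sum_a\ell_{ab}|E_a^Tp|,\qquad|r_0|\le\delta|p|.\tag{9}$$

Properties 1 and 2 also make sense for a single node. They are preserved by nonnegative scaling and Minkowski sums. A product of node obstructions of the same rate is an obstruction for the network.

**Lemma 2.** *Suppose there is a $(\gamma,\delta)$-balanced obstruction of rate $\sigma$, and $\delta\kappa<\lambda-\sigma$. Then no network with a $\gamma$-exhaustive coupling is $(\kappa,\lambda)$-trackable.*

*Proof.* We begin with two observations.

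First, (2) can be steered between any two states in any positive time, as in [21]. Given a continuous path $\xi$, apply the minimum-energy input that performs the transfer for $\dot x=Ax+Bu+E\varphi(C\xi)$. Since $\varphi$ is bounded, the continuous map $\xi\mapsto x$ has relatively compact range. Schauder's theorem gives a fixed point.

Second, each $(p,r)\in\Gamma$ determines a matrix $\Delta\in\mathcal D_\gamma$ by
$$\Delta_{ab}=\frac{\ell_{ab}}{\sum_{a'}\ell_{a'b}|E_{a'}^Tp|}\;\frac{E_a^Tp}{|E_a^Tp|}\;r_b^T,$$
with $\Delta_{ab}=0$ if a denominator vanishes. It satisfies $\sum_a\Delta_{ab}^TE_a^Tp=r_b$, so
$$(A+\sigma I+E\Delta C)^Tp=p^+-r_0.\tag{10}$$

Scale $\Gamma$ so that $\max|p|=1$, attained at $\bar p$, and put $V(e)=\max_\Gamma p^Te\le|e|$. Suppose a causal controller achieves $(\kappa,\lambda)$. Fix $\eta>0$ and a horizon $t_f$. By density and compactness, there are finitely many states $x^j$ and a radius $\rho>0$ such that every $\Delta\in\mathcal D_\gamma$ has an index $j$ with
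$$\|E(D\varphi(Cx)-\Delta)C\|\le\eta\quad\text{whenever }|x-x^j|\le2\rho.$$
Take $e(0)=(\rho/\kappa)\bar p$. Then $V(e(0))=\rho/\kappa$, and $|e(t)|\le\rho\exp(-\lambda t)$ however the target is continued.

Divide $[0,t_f]$ into steps of length $h$, and construct the target one step at a time. At the start $t_k$ of a step, causality has already determined $e(t_k)$. Choose a maximizer $(p,r)$ for $e(t_k)$ as in property 2, its matrix $\Delta$, and the corresponding $x^j$. Steer the target to $x^j$ in time $h^2$, and set $u^\star=0$ for the rest of the step. For small $h$, the target then stays within $\rho$ of $x^j$. After $t_f$, set $u^\star=0$.

Because $B^Tp=B^Tp^+=0$, equation (3) bounds the derivatives of $p^Te$ and $(p^+)^Te$ independently of the inputs. In particular, $(p^+)^Te(t)\ge-O(h)$ throughout the step. After the steering phase, (3) and (10) therefore give
$$\tfrac d{dt}p^Te+\sigma p^Te\ge-(\delta+\eta)|e|-O(h).$$
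The steering phase contributes $O(h^2)$ to the integral of the left side. Also $p^Te=V(e)$ at $t_k$, and $p^Te\le V(e)$ at $t_{k+1}$. Multiplying by $\exp(\sigma t)$, integrating and summing over the steps gives
$$\rho\exp(-(\lambda-\sigma)t_f)\ \ge\ \exp(\sigma t_f)V(e(t_f))\ \ge\ \frac\rho\kappa-\frac{(\delta+\eta)\rho}{\lambda-\sigma}-O(h).$$
Let $h\to0$ and divide by $\rho$. Then let $t_f\to\infty$ and $\eta\to0$. The result is $\delta\kappa\ge\lambda-\sigma$, a contradiction. ∎

That measuring a rapidly switched parameter does not help in continuous time is due to Blanchini [22]. In Lemma 2 the switching is produced by the target of a fixed autonomous system.

## IV. Necessity of Separable Metrics

It remains to turn the averaged inequalities (7) into the pointwise inequalities (9).

### A. An Exact Condition

Call a node *isotropic* if it consists of $k$ identical axes, each with $n$ states and $m$ inputs, where $k\ge n-m$. Precisely, its state, input and port signals are matrices with $k$ columns, normed by $\|\cdot\|_F$, and its system and port matrices act by left multiplication. The coupling may mix the axes, and different nodes may have different data.

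Every node with at most one unactuated state is isotropic, with $k=1$. So is a vehicle in three dimensions whose identical axes have one input and order at most four, when its ports treat the axes alike.

**Theorem 1.** *Suppose all nodes are isotropic, the coupling is $\gamma$-exhaustive, and the network is $(\kappa,\lambda)$-trackable. Then $\mathsf L(\gamma,\mu,\delta)$ is feasible whenever $0\le\mu<\lambda$ and $0\le\delta<(\lambda-\mu)/\kappa$.*

*Proof.* Suppose not. Then (4) is also infeasible for the network that has one axis per node and the same weights, since a solution could be repeated along the axes. Apply Lemma 1 to that network. Each $P_i$ has $d_i\le n-m\le k$ columns, where $n,m,k$ are the data of node $i$. Let $R^{(i)}$ be the block of $R$ at this node, and define
$$\Gamma_i=\{(P_iO,\ R^{(i)}O):\ O\in\mathbb R^{d_i\times k},\ OO^T=I\}.$$

At rate $\mu$, equation (6) gives $p^+=P_iH_iO$, so property 1 holds. Given a node state $X$, take a polar decomposition $P_i^TX=SO$ with $S\succeq0$ and $OO^T=I$. This $O$ maximizes $\langle P_iO,X\rangle$, and
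$$\langle P_iH_iO,X\rangle=\operatorname{tr}(H_i^TS)\ge0.$$
Thus property 2 holds.

Right multiplication by $O$ preserves Frobenius norms. By (7), the product of the $\Gamma_i$ is therefore $(\gamma,\delta)$-balanced. This contradicts Lemma 2. ∎

**Corollary 1.** *For isotropic nodes, the following are equivalent.*

1. *For some $\gamma$-exhaustive coupling, a causal controller achieves exponential tracking.*
2. *For every coupling of strength $\gamma$, a causal controller achieves exponential tracking.*
3. *Problem $\mathsf L(\gamma,0,0)$ is feasible.*

Indeed, (4) is strict, so feasibility at $\mu=0$ gives feasibility at some $\mu>0$. Proposition 1, the existence of exhaustive couplings, and Theorem 1 close the cycle.

The idea that replication makes a scaling condition exact goes back to the lifting of the structured singular value [23].

### B. A Size-Independent Bound for General Nodes

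Let $\hat C_i$ be the part of $\hat C$ belonging to node $i$. The *zeros* of this node are the roots of those polynomials
$$\det\begin{bmatrix}sI-A_i&-B_i\\ \hat C_i^J&0\end{bmatrix}\tag{11}$$
that do not vanish identically, where $\hat C_i^J$ ranges over all choices of $m_i$ rows of $\hat C_i$.

**Theorem 2.** *For all $\nu,Q\ge1$ there is a constant $c=c(\nu,Q)$ with the following property. Let all nodes have size at most $\nu$, let $0\le\mu<\lambda$, and suppose that*
$$\lambda\le Q(\lambda-\mu),\qquad|\operatorname{Im}\zeta|\le Q(|\operatorname{Re}\zeta|+\lambda)\ \text{ for every node zero }\zeta.\tag{12}$$
*If the coupling is $\gamma$-exhaustive and the network is $(\kappa,\lambda)$-trackable, then*
$$\mathsf L\Big(\frac\gamma c,\ \mu,\ \frac{\lambda}{c\kappa}\Big)$$
*is feasible. Hence one separable CCM and one decentralized feedback (5) give rate at least $\mu$, and $L^2$ gain at most $c\kappa/\lambda$, for all couplings of strength $\gamma/c$.*

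For any finite list of node types and any fixed $\mu<\lambda$, condition (12) holds with some $Q$. One constant then serves every network built from that list.

The proof rests on a statement about a single node, whose index we drop. A superscript $l$ denotes an individual row.

**Lemma 3.** *Let a node of size at most $\nu$ satisfy (12). Put $\varepsilon=(\lambda-\mu)/2$, $\sigma=\mu+\varepsilon$ and $\hat A=A+\sigma I$. Suppose $P$ has full column rank and*
$$B^TP=0,\qquad\hat A^TP+\hat C^TR=PH,\qquad\operatorname{He}H\succeq2\varepsilon I.\tag{13}$$
*Then the node has a finite obstruction of rate $\sigma$ in which every pair satisfies*
$$|\xi^Tp|\ge|P^T\xi|/c_0,\qquad|r^l|\le c_0|R^l|\tag{14}$$
*for all columns $\xi$ of $\hat E$ and all rows $l$. Here $c_0$ depends only on $\nu$ and $Q$.*

*Proof.* The letter $c$ denotes positive constants that depend only on $\nu,Q$ and may change from line to line. If $P$ has no columns, take $\Gamma=\{0\}$.

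Fix a column $\xi$, and write
$$T=H^T,\qquad v=P^T\xi,\qquad\alpha=|v|,\qquad\beta_l=|R^l|.$$
Assume $\alpha>0$. Steps 1–3 construct an obstruction $\Gamma_\xi$ with at most $c$ elements, all satisfying
$$|\xi^Tp|\ge\alpha/c,\qquad|r^l|\le c\beta_l\ \text{ for all }l.\tag{15}$$
Step 4 combines these obstructions.

*Step 1 (selecting a frequency).* List the eigenvalues $s_1,\dots,s_d$ of $H$ with multiplicity, in order of increasing real part. Here $d\le\nu$, and all real parts are at least $\varepsilon$. Define
$$\Theta_j(s)=\frac{s-s_j}{s+\bar s_j},\qquad F_j=(1-\Theta_j)\prod_{k<j}\Theta_k.$$
Then $\sum_jF_j=1-\prod_j\Theta_j$, so $\sum_jF_j(T)=I$ by the Cayley–Hamilton theorem. Fix $j$ with
$$|F_j(T)v|\ge\alpha/\nu,\tag{16}$$
and put $F=F_j$, $a=\operatorname{Re}s_j$ and $\omega=|s_j|$. On $\operatorname{Re}s\ge0$ we have $|\Theta_k|\le1$ and $1-\Theta_j=2a/(s+\bar s_j)$. Hence
$$|F(s)|\le2,\qquad|(s-s_j)F(s)|\le2a,\qquad|sF(s)|\le4\omega.\tag{17}$$
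We distinguish two cases using a threshold $\Lambda\ge20Q^2$, which is fixed in Step 2.

*Step 2 (the case $\omega>\Lambda a$).* We replace this lightly damped mode by a real exponential. The constants in this step do not depend on $\Lambda$.

Let $q_J$ be the determinant (11) with $\hat A$ in place of $A_i$, and consider only those $J$ with $q_J\not\equiv0$. Cramer's rule gives polynomial vectors $X_J,U_J$ of degree at most $\nu$ with
$$(sI-\hat A)X_J-BU_J=q_J\xi,\qquad\hat C^JX_J=0.$$
Put $\pi_{Jl}=\hat C^lX_J$. Apply the linear map $\sum_ks^kx_k\mapsto\sum_kT^kP^Tx_k$ to the first identity. By (13), $TP^T-P^T\hat A=R^T\hat C$ and $P^TB=0$, so
$$q_J(T)v=\sum_l\pi_{Jl}(T)(R^l)^T.\tag{18}$$

For a polynomial $\pi(s)=\pi_0\prod_k(s-z_k)$ of degree at most $\nu$, set $[\pi]=|\pi_0|\prod_k(\omega+|z_k|)$, with $[0]=0$. Then
$$|\pi(s)|\le[\pi]\max(1,|s|/\omega)^\nu.\tag{19}$$

Every root $z=\zeta+\sigma$ of $q_J$ satisfies $|s_j-z|\ge\omega/(8Q)$. To see this, note that $\lambda\le2Q\varepsilon\le2Q\omega/\Lambda$. A closer root would have
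$$|\operatorname{Im}\zeta|\ge\omega\Big(1-\frac1\Lambda-\frac18\Big)>\frac\omega2,\qquad Q(|\operatorname{Re}\zeta|+\lambda)\le\omega\Big(\frac Q\Lambda+\frac18+\frac{4Q^2}\Lambda\Big)<\frac\omega2,$$
contrary to (12). It follows that $\omega+|z|\le17Q|s_j-z|$, and so
$$|q_J(s_j)|\ge[q_J]/c.\tag{20}$$

The nonzero polynomials $\pi_{Jl}$ have at most $c$ roots in total. Choose a real $t\in[\omega,2\omega]$ that is at distance at least $\omega/c$ from all of them and is not an eigenvalue of $\hat A$. Then $|\pi_{Jl}(t)|\ge[\pi_{Jl}]/c$. Consider the dual pair of linear programs
$$\begin{aligned}g&=\min\Big\{\sum_l\beta_l|\hat C^lx|:\ (tI-\hat A)x-Bu=\xi\Big\}\\&=\max\big\{\xi^Tp:\ \hat A^Tp+\hat C^Tr=tp,\ \ B^Tp=0,\ \ |r^l|\le\beta_l\big\}.\end{aligned}$$

The primal feasible set is an affine space of dimension $m$. The hyperplanes $\hat C^lx=0$ divide it into cells on which the objective is affine. No cell contains a line, because $\hat C$ and $B$ are injective. The minimum is therefore attained at a vertex, which has the form $(X_J(t),U_J(t))/q_J(t)$ for some $J$ with $q_J(t)\ne0$. For this $J$,
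$$\sum_l\beta_l[\pi_{Jl}]\le c\,g\,|q_J(t)|\le c\,g\,[q_J].\tag{21}$$

Define
$$\chi(s)=\frac1{q_J(s_j)}\Big(\frac{s_j+\omega}{s+\omega}\Big)^\nu,\qquad\psi=\chi q_J.$$
By (19) and (20), $|\chi\pi|\le c[\pi]/[q_J]$ on $\operatorname{Re}s\ge-\omega/2$ for every polynomial $\pi$ of degree at most $\nu$. Multiplying (18) by $\chi(T)$ and using (1) and (21) gives
$$|\psi(T)v|\le cg.$$

Also $\psi(s_j)=1$, and Cauchy's estimate gives $|\psi'|\le c/\omega$ on $\operatorname{Re}s\ge0$. By (17), $|(1-\psi)F|\le ca/\omega\le c/\Lambda$ on that half-plane. Fix $\Lambda=\Lambda(\nu,Q)$ so that this is at most $1/(2\nu)$. Then (16) and (1) give
$$\frac\alpha\nu\le\frac\alpha{2\nu}+2|\psi(T)v|,$$
and hence $g\ge\alpha/c$.

Let $(p,r)$ be a dual optimizer. Since $p^+=tp$ with $t>0$, the set $\Gamma_\xi=\{\pm(p,r)\}$ is an obstruction. It satisfies (15).

*Step 3 (the case $\omega\le\Lambda a$).* Here the damping allows us to replace a sphere by a finite set that avoids a hyperplane.

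Let $\mathcal S$ be the real spectral subspace of $H$ for the eigenvalues with $\operatorname{Re}s\ge a$ and $|s|\le16\nu^2\omega$. Let $\Theta$ be the product of $\Theta_k/\Theta_k(0)$ over the indices with $|s_k|>16\nu^2\omega$. On $\operatorname{Re}s\ge0$ each factor has modulus at most one, and
$$\Big|\frac{\Theta_k(s)}{\Theta_k(0)}-1\Big|=\frac{2|s|\operatorname{Re}s_k}{|s_k|\,|s+\bar s_k|}\le\frac{2|s|}{|s_k|}.$$
Thus $|(1-\Theta)F|\le1/(2\nu)$ by (17). It follows from (1) and (16) that $|(\Theta F)(T)v|\ge\alpha/(2\nu)$.

The function $\Theta F$ vanishes, with multiplicity, at every eigenvalue excluded from $\mathcal S$. So $(\Theta F)(H)$ maps into the complexification of $\mathcal S$, and its norm is at most two. Applying it to a suitable complex unit vector and taking real parts gives $y\in\mathcal S$ with $|y|\le2$ and $v^Ty\ge\alpha/(2\nu)$. The functional $v^T$ therefore has norm at least $\alpha/(4\nu)$ on $\mathcal S$.

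Let $U$ be a triangular Schur form of $H|_{\mathcal S}$. Since $U+U^*\succeq0$, its off-diagonal entries satisfy $|U_{kl}|^2\le4\operatorname{Re}U_{kk}\operatorname{Re}U_{ll}$. Hence $H|_{\mathcal S}/a$ has norm at most $c$ and spectrum in $\operatorname{Re}s\ge1$. Such matrices form a compact set. Consequently the Euclidean norm
$$|y|_*^2=\int_0^\infty\exp(t)\,|\exp(-tH/a)y|^2\,dt$$
is within a factor $c$ of $|y|^2$ on $\mathcal S$. In this norm, $\|H|_{\mathcal S}\|_*\le ca$ and $\langle Hy,y\rangle_*\ge\frac a2|y|_*^2$.

Fix $\theta=\theta(\nu,Q)\in(0,1]$ with $\theta\|H|_{\mathcal S}\|_*\le a/2$. Take a $\theta/2$-net of the $*$-unit sphere with at most $c$ points. Move each point a distance $\theta/4$ directly away from the hyperplane $v^Ty=0$, and normalize it. The result is a $\theta$-net $\mathcal Y$ on which $|v^Ty|\ge\alpha/c$. Put
$$\Gamma_\xi=\{(Py,Ry):\ y\in\mathcal Y\}.$$
This set satisfies (15), and $p^+=PHy$ gives property 1.

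For property 2, represent $y\mapsto x^TPy$ on $\mathcal S$ as $\langle y,z\rangle_*$. The case $z=0$ is immediate, so scale $x$ to make $|z|_*=1$. A maximizer $y\in\mathcal Y$ is a nearest net point to $z$. Therefore
$$x^Tp^+=\langle Hy,z\rangle_*\ge\langle Hz,z\rangle_*-\theta\|H|_{\mathcal S}\|_*\ge0.$$

*Step 4 (combining the columns).* Form $\Gamma=\sum_\xi t_\xi\Gamma_\xi$ over the at most $2\nu$ columns with $P^T\xi\ne0$, with independent weights $t_\xi$ uniform on $[0,1]$. This is an obstruction, and it satisfies the second bound in (14).

Fix one element of each summand and one column $\xi$. By (15), the coefficient of $t_\xi$ in $\xi^Tp$ has modulus at least $|P^T\xi|/c$. So the event $|\xi^Tp|<\eta|P^T\xi|$ has probability at most $2c\eta$. The number of these events is bounded in terms of $\nu$ and $Q$. For a small enough $\eta=\eta(\nu,Q)$, some choice of weights avoids all of them. This proves (14). ∎

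*Proof of Theorem 2.* Put $c=4Qc_0^2$, and suppose $\mathsf L(\gamma/c,\mu,\lambda/(c\kappa))$ is infeasible. Take $P,R,H$ from Lemma 1. After replacing $H$ by $H+\varepsilon I$, each node satisfies (13).

Let $\Gamma$ be the product of the obstructions from Lemma 3. Summing the squares in (14) shows that every pair in $\Gamma$ satisfies
$$|E_a^Tp|\ge\frac{\|E_a^TP\|_F}{c_0},\quad|p|\ge\frac{\|P\|_F}{c_0}>0,\quad|r_b|\le c_0\|R_b\|_F,\quad|r_0|\le c_0\|R_0\|_F.$$
By (7), $\Gamma$ is $(\gamma,\delta)$-balanced with $\delta=\lambda/(4Q\kappa)$. By (12), $\delta\kappa\le\varepsilon/2<\lambda-\sigma$. This contradicts Lemma 2. ∎

Let $\gamma_{\rm cen}(\lambda)$ be the supremum of the strengths at which every coupling admits a causal controller with rate $\lambda$. The controller and its overshoot may depend on the coupling. Let $\gamma_{\rm sep}(\mu)$ be the supremum of the $\gamma$ for which $\mathsf L(\gamma,\mu,0)$ is feasible. Either value may be infinite.

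**Corollary 2.** *If all nodes have size at most $\nu$ and only real zeros, then for every $N$, all weights $\ell_{ab}$ and every $\lambda>0$,*
$$\gamma_{\rm sep}(\lambda)\le\gamma_{\rm cen}(\lambda)\le c(\nu,2)\,\gamma_{\rm sep}(\lambda/2).$$

This follows from Proposition 1 and from Theorem 2 with $Q=2$, applied to an exhaustive coupling. It covers nodes made of integrator chains whose output ports select state coordinates, since every determinant (11) is then a monomial or zero. These nodes are the normal forms of feedback-linearizable systems.

## V. Illustrative Examples

### A. Heterogeneous Second-Order Nodes

Consider
$$\dot y_i=a_iy_i+b_iv_i+\varphi_i(y,v),\qquad\dot v_i=u_i,$$
with $b_i\ne0$, $|\partial\varphi_i/\partial y_j|\le L_{ij}$ and $|\partial\varphi_i/\partial v_j|\le L'_{ij}$.

Apply Lemma 1 with $\mu=\delta=0$. Each nonempty $P_j$ can be taken as $(\alpha_j,0)^T$ with $\alpha_j>0$. Equation (6) becomes $a_j\alpha_j+R_{y_j}\ge0$ and $R_{v_j}=-b_j\alpha_j$. By Corollary 1, every network in this class admits exponential tracking if and only if no nonzero $\alpha\ge0$ satisfies
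$$a_j\alpha_j+\sum_iL_{ij}\alpha_i\ge0,\qquad|b_j|\alpha_j\le\sum_iL'_{ij}\alpha_i\qquad\text{for all }j.$$
A linear program thus decides worst-case tracking over all causal controllers. Whenever the answer is positive, no communication is needed.

### B. A Node with Undamped Zeros

The following example adapts the oscillator construction of [15]. Take one node,
$$\dot\xi_1=\xi_2+z,\qquad\dot\xi_2=-\xi_1+\varphi(z),\qquad\dot z=u,\qquad|\varphi'|\le\gamma.$$
It has two unactuated states and zeros at $\pm\mathrm i$. The leading $2\times2$ block of (4) has trace at least $2W_{13}+2\gamma|W_{13}|$. Hence (4) is infeasible for $\gamma\ge1$.

Nevertheless, exponential tracking is possible for every $\gamma$. With $e=\xi-\xi^\star$ and $v=z-z^\star$,
$$\dot e=Je+(1,\Delta(t))^Tv,\qquad|\Delta(t)|\le\gamma,$$
where $J$ generates a unit-speed rotation. Define the Lipschitz function
$$k(e)=-\operatorname{sgn}(e_1)\max(0,|e_1|-2\gamma|e_2|).$$

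Suppose first that $v=k(e)$. Then $\frac d{dt}|e|^2\le-k(e)^2$. Put $I=\int_0^{2\pi}|k(e)|\,dt$. On this interval, $e(t)$ differs from $\exp(Jt)e(0)$ by at most $(1+\gamma)I$. The integral of $|k|$ along that free rotation is a fixed positive multiple of $|e(0)|$. Since $k$ is Lipschitz, $I\ge c_\gamma|e(0)|$ for some $c_\gamma>0$. By the Cauchy–Schwarz inequality, $|e(2\pi)|\le\vartheta|e(0)|$ for some $\vartheta<1$ that depends only on $\gamma$.

For a general initial state, impose $v=k(e)+w$ with $w(t)=(v(0)-k(e(0)))\exp(-t)$. This defines a Lipschitz differential equation for $e$, and it is realized causally by $u=u^\star+\dot v$. Gronwall's inequality gives
$$|e(t+2\pi)|\le\vartheta|e(t)|+C_\gamma|w(t)|,$$
so $e$ and $v$ decay exponentially, uniformly over targets and couplings.

Thus $\gamma_{\rm cen}(\lambda)\to\infty$ as $\lambda\to0$, while $\gamma_{\rm sep}(0)\le1$. Theorem 1 can therefore fail for a single axis with two unactuated states, and the constant in Theorem 2 must depend on $Q$.

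## VI. Conclusions

For controllable linear nodes with Lipschitz couplings, centralization, nonlinearity, memory and exact model knowledge together improve the worst-case coupling margin of the separable design by at most a constant factor, once a fixed fraction of the rate is conceded. The factor depends on the node dimensions and the damping of their zeros, and does not depend on the network. For isotropic nodes, the separable condition is exact.

The constant produced by the proof is large, and its best dependence on $\nu$ and $Q$ is not determined here. The restrictiveness of separability for a particular non-exhaustive coupling is also not settled by these results.

## References

[1] H. Stein Shiromoto, M. Revay, and I. R. Manchester, "Distributed nonlinear control design using separable control contraction metrics," arXiv:1810.04794, 2018.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

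[3] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[4] T. Tanaka and C. Langbort, "The bounded real lemma for internally positive systems and H-infinity structured static state feedback," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] I. R. Manchester and J.-J. E. Slotine, "On existence of separable contraction metrics for monotone nonlinear systems," arXiv:1704.02676, 2017.

[6] S. Coogan, "A contractive approach to separable Lyapunov functions for monotone systems," arXiv:1704.04218, 2017.

[7] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[8] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[9] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

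[10] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[11] V. A. Ugrinovskii, I. R. Petersen, A. V. Savkin, and E. Y. Ugrinovskaya, "Decentralized state-feedback stabilization and robust control of uncertain large-scale systems with integrally constrained interconnections," *Syst. Control Lett.*, vol. 40, 2000.

[12] P. P. Khargonekar, I. R. Petersen, and K. Zhou, "Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[13] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, 2002.

[14] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Autom. Control*, vol. 35, 1990.

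[15] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[16] A. Megretski, "How conservative is the circle criterion?" in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[17] J. von Neumann, "Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes," *Math. Nachr.*, vol. 4, 1951.

[18] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[19] D. D. Šiljak and D. M. Stipanović, "Robust stabilization of nonlinear systems: The LMI approach," *Math. Probl. Eng.*, vol. 6, 2000.

[20] V. Balakrishnan and L. Vandenberghe, "Semidefinite programming duality and linear time-invariant systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[21] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, 1972.

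[22] F. Blanchini, "The gain scheduling and the robust state feedback stabilization problems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[23] H. Bercovici, C. Foias, and A. Tannenbaum, "Structured interpolation theory," *Oper. Theory Adv. Appl.*, vol. 47, 1990.
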